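# One noisy derivative per sample removes depth from the exponent: Sobolev data for random deep networks with even activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Derivative labels are often used to distill one network into another, yet in random feature models they can bring little or no gain. We show that for deep targets they can change the complexity of the learning problem. The target is a Gaussian random network of width $d$ and depth $L\le c\log\log d$, with RMS normalization. Its activation is smooth, centered and even, and satisfies two non-degeneracy conditions that hold for $\cos$ and $\log\cosh$. The input is Gaussian and includes a linear probe through which the output is read. From noisy function values, no algorithm making $N$ statistical queries of tolerance $\tau$ asymptotically beats the zero predictor if $N\tau^{-2}\le d^{L/2}$. Now let each sample also carry one noisy derivative in a fresh Gaussian direction. Then a spectral algorithm recovers the function and all weight matrices, up to symmetries and with vanishing mean square error. It uses $d^6$ samples and $O(d^{10})$ operations, whatever the depth in this range. For growing depth, derivative data therefore give a superpolynomial advantage in the statistical query model.

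## 1 Introduction

Sobolev training fits a model to the derivatives of a target as well as to its values [2]. A prominent application is distillation [2, 3], where the target is itself a deep network and derivative labels come from automatic differentiation.

Fisher, Li, Marzouk and Schorlepp [1] asked which prediction problems provably benefit from such labels. Using the replica method, they computed the errors of random feature models trained on sketched gradients of a single-index target. They found that the gradients do not always help, and they named feature learning and Jacobian data as natural next steps.

This paper exhibits a family of standard deep architectures for which the benefit is provable and large. With values alone, the exponent of the statistical query complexity grows at least linearly in the depth. With one additional noisy number per sample, it is bounded by an absolute constant.

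The two statements have a common cause. Under a centered even activation, each layer shrinks the dependence on the angle between two inputs by a factor of about $d^{-1/2}$. The output therefore carries almost no low-degree information about the input. The Gram matrix of the Jacobian, however, has the form $W_1^\top D_1\Gamma_1D_1W_1$. Here $W_1$ is the first weight matrix, $D_1$ holds the slopes of the first layer, and $\Gamma_1$ collects all later layers. The loss of memory that hides the output also makes $\Gamma_1$ act like a multiple of the identity in low-order correlations. The first layer is then exposed as if it were the only one. Once it has been recovered, it can be divided out and the argument repeated.

### 1.1 Main contributions

For the model of Section 2.1, we prove the following.

1. **Recovery from Sobolev data.** All $L$ dense layers can be estimated from i.i.d. noisy samples, with sample and time exponents independent of $L$ (Theorem 1).
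2. **Hardness from values.** For the same distribution of networks, statistical query algorithms need $N\tau^{-2}>d^{L/2}$ (Theorem 2(a)).
3. **Failure of frozen features.** No random feature model of width at most $d^{L/2}$ approximates the target, however it is trained (Theorem 2(b)).

Section 2 states the results and the algorithm, Section 3 draws consequences, and Section 4 lists limitations. The appendices contain the proofs.

### 1.2 Related literature

#### 1.2.1 Learning deep random networks from values

Daniely, Srebro and Vardi [4] learn random networks of constant depth by polynomial approximation. They allow general Lipschitz activations and any input law on the sphere, but their exponent grows with the depth and the inverse accuracy. Das et al. [5] and Agarwal, Awasthi and Kale [6] prove statistical query lower bounds of order $e^{\Omega(L)}$, the latter for a normalized architecture like ours. These bounds become superpolynomial when $L\gg\log d$. For even activations we obtain $d^{\Omega(L)}$. Layerwise algorithms are known for sparse generative networks [7] and for structured compositional targets [8].

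#### 1.2.2 Recovery from derivatives and queries

ReLU networks with one or two hidden layers can be reconstructed from adaptively chosen gradient or value queries [9, 10]. Fiedler et al. [11] recover certain "entangled" products of the weights of deep networks from Hessians, and complete the identification heuristically. Tang et al. [12] recover input-convex polynomial networks from $\tilde O(d^{L^2+O(L)})$ active queries. Our learner chooses neither the inputs nor the directions, and its labels are noisy.

#### 1.2.3 Techniques

Whitening and decomposing a moment tensor is the standard approach to one hidden layer [13]. Robust decomposition by random contractions appears in [14]. We also borrow the overlap recursion of [15], Gaussian conditioning [16], and Poincaré bounds on moment tensors [17]. The lower bound uses the statistical query model [18] and follows the random rotation method of [19].

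## 2 Theoretical result: learning a deep target with and without derivatives

### 2.1 Setup

Let $\xi$ be a standard Gaussian variable.

**Assumption 1.** The activation $\sigma\in C^2(\mathbb R)$ is even, $\sigma'$ and $\sigma''$ are bounded, $\mathbb E\sigma(\xi)=0$ and $\mathbb E\sigma(\xi)^2=1$. Moreover, for some $C$ and some $b\in(0,1]$,
$$\beta:=\mathbb E[(\xi^2-1)\sigma'(\xi)^2]\neq0,\qquad \mathbb P(|\sigma'(\xi)|\le t)\le Ct^b\quad\text{for all }t>0 .$$

After centering and scaling, this holds with $b=1$ for $\cos(\omega t)$, $\omega\ne0$, where $\beta$ is a positive multiple of $e^{-2\omega^2}$. It also holds for $\log\cosh(\omega t)$, where $\sigma'^2$ increases with $|t|$. The second family includes the softplus function with its linear part removed.

RMS normalization is the map $R(t)=\chi(|t|^2/d)\,t$ on $\mathbb R^d$. Here $\chi$ is a fixed smooth positive function with $s\chi(s)^2\le1$ for all $s\ge 0$, and $\chi(s)=s^{-1/2}$ for $s\ge1/2$. The modification below $1/2$ makes $R$ Lipschitz and matters only with exponentially small probability.

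Let $W_1,\dots,W_L\in\mathbb R^{d\times d}$ have i.i.d. $\mathcal N(0,1/d)$ entries, and set
$$h_0=R(x),\qquad u_l=W_lh_{l-1},\qquad h_l=R(\sigma(u_l)).$$
The target reads the output through a probe $a$, which is part of the input:
$$f(z)=\frac{\langle a,h_L(x)\rangle}{\sqrt d},\qquad z=(x,a)\sim\mathcal N(0,I_{2d}).$$
This corresponds to matching a random projection of a vector-valued teacher, as in [2]. A *value sample* is $(z,y)$ and a *Sobolev sample* is $(z,y,v,y')$, where
$$y=f(z)+\Delta\eta,\qquad y'=\langle v,\nabla f(z)\rangle+\Delta\eta' .$$
The direction $v=(v_x,v_a)\sim\mathcal N(0,I_{2d})$ and the noises $\eta,\eta'\sim\mathcal N(0,1)$ are independent, and $1/d\le\Delta\le1$. These are the observations of [1] with a one-dimensional sketch, except that the direction is redrawn for every sample. The learner knows $\sigma$, $\chi$ and $L$.

A *statistical query* of tolerance $\tau$ submits a function of one sample with values in $[-1,1]$. An oracle returns its expectation with an arbitrary error of at most $\tau$.

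### 2.2 Recovery and hardness

Since $\sigma$ is even, neurons are identifiable only up to order and sign. For a signed permutation matrix $Q$, write $|Q|$ for the underlying permutation matrix. All limits are as $d\to\infty$, uniformly in $L$ and $\Delta$ within the stated ranges.

**Theorem 1.** Under Assumption 1 there are $c,\theta\in(0,1)$, depending only on $\sigma$, with the following property. Let $1\le L\le c\log\log d$ and $\varepsilon=d^{-\theta^{L+2}}$, so that $\varepsilon\le e^{-\sqrt{\log d}}$ for large $d$. The algorithm of Section 2.3 uses $d^6$ Sobolev samples and $O(d^{10})$ operations. It returns a network $\hat f$ of the same architecture, with weights $\hat W_l$.

With probability $1-o(1)$ over the weights, the samples and the algorithm, there are signed permutation matrices $Q_1,\dots,Q_L$ such that, with $Q_0=I$,
$$\max_l\frac1d\big\|\hat W_l-Q_lW_l|Q_{l-1}|^\top\big\|_F^2\le\varepsilon^2,\qquad \mathbb E_z(\hat f-f)^2\le\varepsilon^2 .$$
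The samples can be replaced by $d^{C}$ statistical queries of tolerance $d^{-C}$ to the Sobolev data, where $C$ is an absolute constant.

Operations are counted over the reals, with singular value decompositions at cubic cost. Note that $\|W_l\|_F^2/d$ and $\mathbb E_zf^2$ both tend to $1$, so these are relative errors.

**Theorem 2.** Let Assumption 1 hold and let $1\le L\le\log\log d$.

(a) Consider any algorithm, possibly adaptive and randomized, that makes $N\ge1$ statistical queries of tolerance $\tau$ to the value data, with $N\tau^{-2}\le d^{L/2}$. There is a valid oracle for which its output satisfies $\mathbb E_z(\hat f-f)^2\ge1-o(1)$ with probability $1-o(1)$.

(b) Let $\mathcal V$ be a space of square-integrable functions of $z$, of dimension at most $d^{L/2}$ and independent of the weights. With probability $1-o(1)$, every $\hat f\in\mathcal V$ satisfies $\mathbb E_z(\hat f-f)^2\ge1-o(1)$.

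### 2.3 The algorithm

Let $G(x)=\partial h_L(x)^\top\partial h_L(x)$, where $\partial h_L$ is the Jacobian. Since $\mathbb E[y'^2\mid x,v_x]=v_x^\top Gv_x/d+|h_L|^2/d+\Delta^2$, we have
$$G(x)=\frac d2\,\mathbb E\big[y'^2\,(v_xv_x^\top-I)\,\big|\,x\big].\tag{1}$$
So any expectation that is linear in $G$ can be estimated from Sobolev samples.

Put $\nu=\mathbb E\sigma'(\xi)^2\ge1$, $g_l=\nu^{L-l}$ and $D_l=\operatorname{diag}\sigma'(u_l)$. Define
$$\Gamma_L=I,\qquad B_l=D_l\Gamma_lD_l,\qquad\Gamma_{l-1}=W_l^\top B_lW_l .$$
Up to small terms due to normalization, $\Gamma_0$ equals $G$.

A bar denotes centering over $x$, and $\kappa(X,Y,Z)=\mathbb E_x[\bar X\otimes\bar Y\otimes\bar Z]$. Fourth-order tensors are viewed as $d^2\times d^2$ matrices. With $w_i$ the rows of $W_l$, let $S_l=W_l^\top W_l$ and $T_l=\sum_iw_i^{\otimes4}$. Appendices B and C show that
$$\mathbb E_x\Gamma_{l-1}\approx g_{l-1}S_l,\qquad\kappa(h_{l-1},h_{l-1},\Gamma_{l-1})\approx\beta g_lT_l .$$

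Set $\theta=b/2000$, $c=1/(4\log(1/\theta))$ and $\varepsilon_l=d^{-\theta^{l+1}}$. Split the samples into $L+1$ equal batches, and start from $\hat h_0=R(x)$ and $\Lambda_0=I$. For $l=1,\dots,L$, write $\hat\Gamma_{l-1}=\Lambda_{l-1}^\top G\Lambda_{l-1}$ and do the following.

1. **Moments.** Using (1) and a fresh batch, estimate $\mathbb E_x\hat\Gamma_{l-1}/g_{l-1}$ and project the result onto $\{0\preceq S\preceq9I\}$. Call this $\hat S$. From the same batch, form an estimate $\hat T$ of $\kappa(\hat h_{l-1},\hat h_{l-1},\hat\Gamma_{l-1})/(\beta g_l)$.
2. **Whitening.** Let $A=(\hat S+\lambda_1^2I)^{-1/2}$ with $\lambda_1=\varepsilon_{l-1}^{1/7}$. Let $\hat\Pi$ be a best rank-$d$ approximation of $A^{\otimes4}\hat T$.
3. **Rounding.** Obtain an orthogonal matrix $\hat O$ from $\hat\Pi$ by Lemma D.1, and set $\hat W_l=\hat O\hat S^{1/2}$.
4. **Transport.** Set $\hat u_l=\hat W_l\hat h_{l-1}$, $\hat h_l=R(\sigma(\hat u_l))$ and $\hat J=\operatorname{diag}(\sigma'(\hat u_l))\hat W_l$. With $\lambda_2=\varepsilon_{l-1}^{1/126}$, let
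$$\hat J^+=(\hat J^\top\hat J+\lambda_2^2I)^{-1}\hat J^\top,\qquad\Lambda_l(x)=\Lambda_{l-1}(x)\hat J^+(x).$$

Finally, estimate $\sqrt d\,\mathbb E[y\,a(\hat h_L-\mathbb E_x\hat h_L)^\top]$ from the last batch. Let $\hat P$ be the nearest permutation matrix, and replace $\hat W_L$ by $\hat P\hat W_L$.

## 3 Consequences of the theory

### 3.1 A superpolynomial benefit from derivative data

**Corollary 3.** Under Assumption 1, let $L\to\infty$ with $L\le c\log\log d$. Polynomially many statistical queries of inverse polynomial tolerance learn $f$ to vanishing error from Sobolev data. From value data, they cannot asymptotically improve on the zero predictor.

This follows at once from Theorems 1 and 2(a). For fixed large $L$, the same theorems give a polynomial gap whose degree is unbounded in $L$. So in this model, no fixed polynomial number of value samples is worth as much as one derivative.

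### 3.2 Derivatives and feature learning are both needed

Theorem 2(b) applies to the random feature models of [1], for every loss, sketch and regularization. In the setting of Corollary 3, derivative data cannot help such a model of polynomial width. Feature learning by statistical queries without derivative data also fails, by Theorem 2(a). The combination succeeds.

## 4 Discussion and outlook

For the networks studied here, derivative labels turn one deep learning problem into a sequence of shallow ones. Several restrictions remain.

- The proofs use the evenness of $\sigma$, the Gaussian probe and the fresh sketch directions. We make no claim for a fixed readout vector, a shared sketch, or activations with a linear component.
- Each regularized inversion loses a power of the accuracy. This limits the depth to order $\log\log d$ and makes $\theta$ very small, so the result is asymptotic rather than practical.
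- The lower bound is for statistical queries, not for all polynomial-time algorithms.
- The upper bound is achieved by a spectral method. Whether gradient descent on a Sobolev loss achieves it is open.

## Appendix A. Notation and basic inequalities

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Euclidean norm of a tensor, and $s_1\ge s_2\ge\cdots$ for singular values. For a vector or matrix $X$, possibly depending on $x$, and a fourth-order tensor $T$, let
$$\|X\|_{\rm av}=\Big(\frac1d\mathbb E_x\|X\|_F^2\Big)^{1/2},\qquad\|T\|_{(d)}=\Big(\frac1d\sum_{i\le d}s_i(T)^2\Big)^{1/2}.$$
The second is a unitarily invariant norm, bounded by both $\|T\|$ and $d^{-1/2}\|T\|_F$.

Throughout, $L\le\log\log d$, so $C^L$ is at most a power of $\log d$. The relation $X\lesssim Y$ means $X\le(\log d)^CY$ for large $d$, with $C$ independent of $l$ and $L$. For a random variable $X$ and a number $y$, the relation $X\prec y$ means $\|X\|_{L^p}\lesssim y$ for every fixed $p$. We also write $X=O_\prec(y)$. This relation is preserved by products and by averaging over inputs.

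We have $\|W_l\|\le3$ outside an event of exponentially small probability, with a Gaussian tail beyond. Hence $\|\Gamma_l\|\prec1$. Likewise, the Lipschitz constants of $u_l$, $h_l$ and $\Gamma_l$, as maps into Euclidean or Frobenius norm, are $\prec1$.

We use three classical matrix inequalities [20]:

- $\|F(A)-F(B)\|_F\le\operatorname{Lip}(F)\|A-B\|_F$ for symmetric $A,B$;
- $\sum_i(s_i(A)-s_i(B))^2\le\|A-B\|_F^2$ (Mirsky);
- $\|A^{1/2}-B^{1/2}\|_F^2\le\operatorname{tr}|A-B|$ for $A,B\succeq0$ (Powers–Størmer).

**Lemma A.1.** Let $X,Y$ be functions of $x$ with Lipschitz constants $K_1,K_2$, and let $Z$ be square integrable. Then $\|\operatorname{Cov}X\|\le K_1^2$ and $\|\operatorname{Cov}(\bar X\otimes\bar Y)\|\le4K_1^2K_2^2$. Moreover,
$$\|\operatorname{Cov}(X,Z)\|_F\le K_1\|Z\|_{L^2},\qquad\|\kappa(X,Y,Z)\|_F\le2K_1K_2\|Z\|_{L^2},$$
where $\|Z\|_{L^2}^2=\mathbb E_x\|Z\|_F^2$.

*Proof.* The first bound is the Gaussian Poincaré inequality. For a matrix $M$, the same inequality gives
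$$\operatorname{Var}(\bar X^\top M\bar Y)\le\mathbb E_x\big(K_1|M\bar Y|+K_2|M^\top\bar X|\big)^2\le4K_1^2K_2^2\|M\|_F^2 .$$
For scalar $Z$, the last two bounds follow by Cauchy–Schwarz and duality. For general $Z$, sum their squares over the coordinates of $Z$. ∎

## Appendix B. Two inputs in a random network

Let $\tilde x$ be an independent copy of $x$. A tilde denotes evaluation at $\tilde x$. Put $t_0=x$, $t_l=\sigma(u_l)$ and $q_l=\langle h_l,\tilde h_l\rangle/d$.

Suppose $|h_{l-1}|^2=|\tilde h_{l-1}|^2=d$. Given the inputs and the earlier weights, the pairs $(u_{l,i},\tilde u_{l,i})$ are then i.i.d. standard Gaussian pairs with correlation $q_{l-1}$. By Bernstein's inequality and induction, $|t_l|^2,|\tilde t_l|^2\ge d/2$ for all $l$, outside an event of probability $CLe^{-c'd}$. Off that event all $h_l,\tilde h_l$ have squared norm $d$. Every quantity below is $\prec d^C$, so we ignore the exceptional event.

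By Mehler's formula, a standard Gaussian pair with correlation $q$ satisfies $|\operatorname{Cov}(\varphi(u),\psi(\tilde u))|\le|q|\,\|\varphi\|_{L^2}\|\psi\|_{L^2}$. If $\varphi$ is even, $|q|$ can be replaced by $q^2$.

**Lemma B.1.** We have $q_l\prec d^{-1/2}$. For fixed $\varphi,\psi$ of polynomial growth and $l\ge1$,
$$\sum_i\varphi(u_{l,i})\psi(\tilde u_{l,i})=d\,\mathbb E\varphi(\xi)\,\mathbb E\psi(\xi)+O_\prec(\sqrt d).\tag{2}$$
Let $\mu_l=\mathbb E_xh_l$ and $\Sigma_l=\operatorname{Cov}h_l$. Let $\mathcal K_l=\operatorname{Cov}(\bar h_l\bar h_l^\top)$, acting on symmetric matrices. Then
$$|\mu_l|\prec1,\qquad\mathbb E\|\Sigma_l-I\|_F^2\lesssim\sqrt d,\qquad\mathbb E\|\mathcal K_l-2\,\mathrm{Id}\|_F^2\lesssim d^{3/2}.$$

*Proof.* We have $|q_l|\le2|\langle t_l,\tilde t_l\rangle|/d$, and the inner product is a conditionally i.i.d. sum. So $\|q_l\|_{L^p}\le2\|q_{l-1}\|_{L^p}+C_pd^{-1/2}$. This proves the first claim, and (2) follows. In particular $|t_l|^2=d+O_\prec(\sqrt d)$, so $|h_l-t_l|\prec1$.

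For the mean, note that $\mathbb E_xt_0=0$. For $l\ge1$, condition on the earlier weights. Since $\sigma$ is even and centered,
$$\mathbb E_{W_l}|\mathbb E_xt_l|^2\le d\,\mathbb E_{x,\tilde x}q_{l-1}^2\prec1 .$$
The map $W_l\mapsto|\mathbb E_xt_l|$ is $C\sqrt d$-Lipschitz and the entries of $W_l$ have variance $1/d$. Gaussian concentration therefore gives $|\mu_l|\prec1$.

Drop the index $l$ and let $\zeta=\langle h-\mu,\tilde h-\mu\rangle$. Concentration in $x$ gives $\langle\mu,\bar h\rangle\prec1$, so $\zeta=\langle t,\tilde t\rangle+O_\prec(1)$. The conditional mean of $\langle t,\tilde t\rangle$ is $\prec1$. Its $d$ summands are conditionally i.i.d., with variance $1+O_\prec(1/d)$ and bounded moments. Computing second and fourth moments of the sum gives
$$|\mathbb E\zeta^2-d|\lesssim\sqrt d,\qquad|\mathbb E(\zeta^2-d)^2-2d^2|\lesssim d^{3/2}.$$
Since $\|\Sigma\|_F^2=\mathbb E_{x,\tilde x}\zeta^2$ and $\operatorname{tr}\Sigma=d+O_\prec(1)$, the bound on $\Sigma$ follows.

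Next, define
$$k(x,\tilde x)=\big\langle(h-\mu)(h-\mu)^\top-\Sigma,\ (\tilde h-\mu)(\tilde h-\mu)^\top-\Sigma\big\rangle .$$
This is obtained from $\zeta^2-d$ by centering in each argument, which is an orthogonal projection. Hence
$$\|\mathcal K\|_F^2=\mathbb E_{x,\tilde x}k^2\le\mathbb E_{x,\tilde x}(\zeta^2-d)^2,\qquad\text{and so}\qquad\mathbb Ek^2\lesssim d^2.\tag{3}$$
Also $\operatorname{tr}\mathcal K=\mathbb E_x|\bar h|^4-\|\Sigma\|_F^2\ge d^2-O_\prec(d)$. Insert these bounds into $\|\mathcal K-2\,\mathrm{Id}\|_F^2=\|\mathcal K\|_F^2-4\operatorname{tr}\mathcal K+2d(d+1)$. The terms of order $d^2$ cancel. ∎

Put $V_L=I$ and $V_{l-1}=g_{l-1}S_l$.

**Lemma B.2.** We have $\|G-\Gamma_0\|_F\prec1$. For $0\le l\le L$,
$$\operatorname{tr}(\Gamma_l-V_l)\prec\sqrt d,\qquad\operatorname{tr}\big[(\Gamma_l-V_l)(\tilde\Gamma_l-V_l)\big]\prec\sqrt d .$$

*Proof.* The Jacobian of $R$ at $t$ is $\chi(s)I+2\chi'(s)tt^\top/d$, where $s=|t|^2/d$. At $t=t_l$ it differs from $I$ by $O_\prec(1)$ in Frobenius norm. The first claim follows by telescoping the chain rule.

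Fix $W=W_l$, and let $P$ project onto the span of $h_{l-1}$ and $\tilde h_{l-1}$. Let $M$ be symmetric and determined by the inputs and the earlier weights. Let $X,\tilde X$ be symmetric and determined by these, by $WP$ and by the later weights. Suppose all three have operator norm $\prec1$.

Replacing $WP$ by an independent copy changes $W$ by a matrix of rank at most two and norm $\prec1$. It also makes $W$ independent of $M,X,\tilde X$. Wick's formula then gives
$$\operatorname{tr}(W^\top XWM)=\tfrac1d\operatorname{tr}X\operatorname{tr}M+O_\prec(1),\tag{4}$$
$$\operatorname{tr}(W^\top XWM\,W^\top\tilde XWM)=\tfrac1{d^2}\Big[\operatorname{tr}X\operatorname{tr}\tilde X\operatorname{tr}M^2+\operatorname{tr}(X\tilde X)\big((\operatorname{tr}M)^2+\operatorname{tr}M^2\big)\Big]+O_\prec(1).\tag{5}$$
The fluctuations are $\prec1$ by the Poincaré inequality and hypercontractivity. Indeed, both traces are polynomials of degree at most four in $W$, with gradients of norm $\prec\sqrt d$.

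Let $\Xi=D_l\tilde D_l$. By (2),
$$\operatorname{tr}D_l^2=\nu d+O_\prec(\sqrt d),\qquad\operatorname{tr}\Xi\prec\sqrt d,\qquad\operatorname{tr}\Xi^2=\nu^2d+O_\prec(\sqrt d).$$
For $l<L$, apply (4) at layer $l+1$ to get $\operatorname{tr}B_l=d^{-1}\operatorname{tr}B_{l+1}\operatorname{tr}D_l^2+O_\prec(1)$. We have $\operatorname{tr}D_l^2\le Cd$, so errors grow by at most a constant factor per layer. Downward induction from $B_L=D_L^2$ yields
$$\operatorname{tr}B_l=g_{l-1}d+O_\prec(\sqrt d).$$
Applying (5) at layer $l+1$ with $M=\Xi$, or computing directly if $l=L$, gives
$$\operatorname{tr}(B_l\tilde B_l)=\operatorname{tr}(\Gamma_l\Xi\tilde\Gamma_l\Xi)=g_{l-1}^2d+O_\prec(\sqrt d).$$
Thus $X=B_l-g_{l-1}I$ satisfies $\operatorname{tr}X\prec\sqrt d$ and $\operatorname{tr}(X\tilde X)\prec\sqrt d$. Since $\Gamma_{l-1}-V_{l-1}=W_l^\top XW_l$, the claims follow from (4) and (5) with $M=I$. ∎

## Appendix C. The fourth-order tensor of a layer

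**Lemma C.1.** Let $A,\tilde A,\Xi$ be symmetric with operator norm at most $1$, and let $\operatorname{tr}A=\operatorname{tr}\tilde A=0$. Let $P$ project onto a plane. Let $U$ be Haar distributed on the orthogonal matrices fixing that plane pointwise. Then, for large $d$,
$$\big|\mathbb E\operatorname{tr}(UAU^\top\Xi\,U\tilde AU^\top\Xi)\big|\le C\Big[\|P\Xi P\|^2+\frac{1+|\operatorname{tr}\Xi|}d+\big(1+|\operatorname{tr}A\tilde A|\big)\frac{d+(\operatorname{tr}\Xi)^2}{d^2}\Big].$$

*Proof.* Let $m=d-2$, $P_\perp=I-P$ and $\Xi_\perp=P_\perp\Xi P_\perp$. Split $A$ into three parts:
$$A_0=PAP+\alpha P_\perp,\qquad A_1=PAP_\perp+P_\perp AP,\qquad A_2=P_\perp AP_\perp-\alpha P_\perp .$$
Here $\alpha=\operatorname{tr}(P_\perp A)/m$, and $|\alpha|\le2/m$ because $A$ is traceless. Split $\tilde A$ in the same way. The three parts transform as scalars, vectors and traceless symmetric matrices under $O(m)$. These representations are inequivalent, so cross terms average to zero.

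The parts $A_0,\tilde A_0$ are invariant and contribute at most $2\|P\Xi P\|^2+C/m$.

For the vector parts, take an orthonormal basis $n_1,n_2$ of the plane. Put $p_j=UP_\perp An_j$ and $\tilde p_j=UP_\perp\tilde An_j$. Their contribution is
$$2\,\mathbb E\sum_{j,k}\big[(p_j^\top\Xi\tilde p_k)(n_j^\top\Xi n_k)+(p_j^\top\Xi n_k)(n_j^\top\Xi\tilde p_k)\big].$$
Since $\mathbb E\,p_j\tilde p_k^\top=\langle p_j,\tilde p_k\rangle P_\perp/m$, this is at most $C(1+|\operatorname{tr}\Xi|)/m$ in absolute value.

By Schur orthogonality, the last parts contribute
$$\frac{\operatorname{tr}(A_2\tilde A_2)}{m(m+1)/2-1}\Big[\frac{(\operatorname{tr}\Xi_\perp)^2+\operatorname{tr}\Xi_\perp^2}2-\frac{\operatorname{tr}\Xi_\perp^2}m\Big].$$
The bracket is the trace of $X\mapsto\Xi_\perp X\Xi_\perp$, compressed to traceless symmetric matrices. To finish, note that $\operatorname{tr}(A_2\tilde A_2)=\operatorname{tr}(A\tilde A)+O(1)$ and $\operatorname{tr}\Xi_\perp=\operatorname{tr}\Xi+O(1)$. ∎

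**Proposition C.2.** Let $h=h_{l-1}$, let $w_i$ be the rows of $W_l$, and let $e_i$ be the standard basis vectors. Then
$$\mathbb E\Big\|\kappa(h,h,B_l)-\beta g_l\sum_iw_iw_i^\top\otimes e_ie_i^\top\Big\|_{(d)}^2\lesssim d^{-1/2}.$$

*Proof.* Write $D=D_l$, $\alpha=\operatorname{tr}(\Gamma_l-V_l)/d$ and $\Gamma^\circ=\Gamma_l-V_l-\alpha I$. Then
$$B_l=g_lD^2+D(V_l-g_lI)D+\alpha D^2+D\Gamma^\circ D .$$
We treat the four terms in turn. With $k$ the kernel from (3) at layer $l-1$, any square-integrable $Y$ satisfies
$$\|\kappa(h,h,Y)\|_F^2=\mathbb E_{x,\tilde x}\big[k(x,\tilde x)\langle Y,\tilde Y\rangle\big].\tag{6}$$

*First term.* We have $\kappa(h,h,D^2)=\sum_i\kappa(h,h,\sigma'(\langle w_i,h\rangle)^2)\otimes e_ie_i^\top$. It suffices to show, for $w\sim\mathcal N(0,I/d)$ independent of $h$, that
$$\mathbb E\big\|\kappa\big(h,h,\sigma'(\langle w,h\rangle)^2\big)-\beta ww^\top\big\|_F^2\lesssim d^{-1/2}.$$
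Expand $\sigma'(t)^2=\nu+\frac\beta2(t^2-1)+r(t)$, where $r$ has only Hermite components of degree at least four. By (6), (3) and Mehler's formula, $r$ contributes at most $C\,\mathbb E[|k|\,q_{l-1}^4]\lesssim1/d$ to the mean squared norm.

In the quadratic part we may replace $\langle w,h\rangle^2$ by $\langle w,\bar h\rangle^2$. By Lemma A.1 the cost is $\prec d^{-1/2}$ in norm, since $\langle w,\mu_{l-1}\rangle\prec d^{-1/2}$. What remains is $\frac\beta2\mathcal K_{l-1}(ww^\top)$. With $\mathcal E=\mathcal K_{l-1}-2\,\mathrm{Id}$, Wick's formula gives
$$\mathbb E_w\|\mathcal E(ww^\top)\|_F^2=d^{-2}\big(2\|\mathcal E\|_F^2+\|\mathcal E(I)\|_F^2\big).$$
We have $\|\mathcal E\|\prec1$ by Lemma A.1. By Lemma B.1, the expectation of the right side is therefore $\lesssim d^{-1/2}$.

*Second term.* The largest entry of $V_l-g_lI$ is $\prec d^{-1/2}$. Test the cumulant against $M_1\otimes M_2$, where $M_1,M_2$ are symmetric with unit Frobenius norm. The result is $\operatorname{Cov}(\bar h^\top M_1\bar h,\,p^\top M_3p)$. Here $p=\sigma'(u_l)$, and $M_3$ is the entrywise product of $M_2$ and $V_l-g_lI$. The Poincaré inequality gives
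$$\operatorname{Var}(p^\top M_3p)\le4\operatorname{Lip}(p)^2\,\|M_3\|_F^2\,\big(\operatorname{Lip}(p)^2+|\mathbb E_xp|^2\big).$$
By (2), $|\mathbb E_xp|^2=\mathbb E_{x,\tilde x}\langle p,\tilde p\rangle\prec\sqrt d$. So this term has operator norm $\prec d^{-1/4}$.

*Third term.* By Lemma B.2, $\|\alpha D^2\|_F\prec1$. By Lemma A.1, the cumulant has Frobenius norm $\prec1$.

*Fourth term.* This vanishes for $l=L$, so let $l<L$. Let $\mathcal F$ be generated by $x,\tilde x,W_1,\dots,W_l$, and let $\Xi=D\tilde D$. The kernel $k$ is $\mathcal F$-measurable. By (6) and (3), it suffices to show
$$\mathbb E\big[\operatorname{tr}(\Gamma^\circ\Xi\tilde\Gamma^\circ\Xi)\mid\mathcal F\big]\prec d^{-1/2}.\tag{7}$$
The mean squared Frobenius norm of the cumulant is then $\lesssim\sqrt d$.

Let $P$ project onto the span of $t_l$ and $\tilde t_l$, and let $U$ fix this plane pointwise. Replacing $W_{l+1}$ by $W_{l+1}U^\top$ preserves its conditional law and all later activations. It conjugates both $\Gamma^\circ$ and $\tilde\Gamma^\circ$ by $U$. We can therefore apply Lemma C.1 after rescaling.

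We know that $\operatorname{tr}\Xi\prec\sqrt d$. Lemma B.2 gives $\operatorname{tr}(\Gamma^\circ\tilde\Gamma^\circ)\prec\sqrt d$. Each of $t_l^\top\Xi t_l$, $t_l^\top\Xi\tilde t_l$ and $\tilde t_l^\top\Xi\tilde t_l$ is a sum of the form (2) with odd $\varphi$ and $\psi$, and so is $\prec\sqrt d$. The Gram matrix of $t_l/\sqrt d$ and $\tilde t_l/\sqrt d$ is $I+O_\prec(d^{-1/2})$. It follows that $\|P\Xi P\|\prec d^{-1/2}$, and (7) holds. ∎

## Appendix D. Proof of Theorem 1

### D.1 Rounding

**Lemma D.1.** Let $O$ be orthogonal with rows $o_i$, and let $\Pi=\sum_io_i^{\otimes4}$. Suppose $\|\hat\Pi-\Pi\|_F\le\delta\sqrt d$. From $\hat\Pi$, one can compute in $O(d^6)$ operations an orthogonal matrix $\hat O$ with the following property. With probability $1-O(1/\log d)$, some signed permutation matrix $Q$ satisfies $\|\hat O-QO\|_{\rm av}\lesssim\delta^{1/3}$.

*Proof.* Let $m=\lceil3\log_2d\rceil$, and draw $d\times d$ matrices $Z_1,\dots,Z_m$ with i.i.d. standard Gaussian entries. Let $\hat Y_j$ be the symmetric part of $\hat\Pi Z_j$. Let $\hat P_j^+$ project onto its positive eigenspace, and put $\hat P_j^-=I-\hat P_j^+$. For $s\in\{+,-\}^m$, compute
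$$\hat K_s=\hat P_m^{s_m}\cdots\hat P_1^{s_1}.$$
Define the same objects without hats from $\Pi$. Then $Y_j=\sum_i\gamma_{ji}o_io_i^\top$, with i.i.d. standard Gaussian $\gamma_{ji}$. With probability at least $1-1/d$, the $d$ sign patterns of $(\gamma_{ji})_{j\le m}$ are distinct. In that case each $o_io_i^\top$ occurs exactly once among the $K_s$, and all other $K_s$ vanish.

Expanding in the eigenbases of $Y_j$ and $\hat Y_j$ gives, for $t>0$,
$$\|\hat P_j^+-P_j^+\|_F^2\le\#\{i:|\gamma_{ji}|\le t\}+t^{-2}\|\hat Y_j-Y_j\|_F^2 .$$
For $t=\delta^{2/3}$, the right side has expectation at most $2\delta^{2/3}d$.

Telescope $\hat K_s-K_s$ by replacing one factor at a time. By Pythagoras' theorem, the squared Frobenius norms of the $j$th terms sum over $s$ to $2\|\hat P_j^+-P_j^+\|_F^2$. So
$$\varrho:=\Big(\sum_s\|\hat K_s-K_s\|_F^2\Big)^{1/2}$$
has expectation at most $2m\delta^{1/3}\sqrt d$. By Markov's inequality, $\varrho\lesssim\delta^{1/3}\sqrt d$ with probability at least $1-1/\log d$.

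For each $s$ with $\|\hat K_s\|>1/2$, keep a top right singular vector of $\hat K_s$. At most $4\varrho^2$ patterns are wrongly kept or wrongly dropped. If $K_s=o_io_i^\top$ and $s$ is kept, the kept vector has a component of norm at most $2\|\hat K_s-K_s\|$ orthogonal to $o_i$. It is therefore within $\sqrt8\,\|\hat K_s-K_s\|$ of $\pm o_i$.

Discard vectors, or add arbitrary unit vectors, until exactly $d$ remain. The matrix with these rows is within $\sqrt{24}\,\varrho$ of some $QO$ in Frobenius norm. Let $\hat O$ be a nearest orthogonal matrix, which at most doubles this distance. ∎

### D.2 A good event for the weights

With probability $1-o(1)$, the following hold for all layers.

**(G1)** $\|W_l\|\le3$ and $|\mu_l|\le d^{1/8}$.

**(G2)** Each of the following is at most $d^{-1/8}$:
$$\|G-\Gamma_0\|_{\rm av},\quad\|\Sigma_L-I\|_{\rm av},\quad\|\mathbb E_x\Gamma_{l-1}-g_{l-1}S_l\|_{\rm av},\quad\|\kappa(h_{l-1},h_{l-1},\Gamma_{l-1})-\beta g_lT_l\|_{(d)} .$$

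**(G3)** For all $t\in[1/d,1]$,
$$\frac1d\sum_i\frac{t^2}{s_i(W_l)^2+t^2}\lesssim t,\qquad\frac1d\sum_i\mathbb P_x\big(|\sigma'(u_{l,i})|\le t\big)\lesssim t^b .$$

Items (G1) and (G2) follow from Markov's inequality, Lemmas B.1 and B.2, and Proposition C.2. For the third quantity in (G2), average the last bound of Lemma B.2 over $x$ and $\tilde x$. For the fourth, multiply the tensor in Proposition C.2 by $W_l\otimes W_l$.

For the first part of (G3), we may assume $t\le1/2$. Delete $j=\lceil td\rceil+1$ columns of $W_l$ to obtain a matrix $W^\flat$. The inverse Wishart formula gives $\mathbb E\operatorname{tr}(W^{\flat\top}W^\flat)^{-1}=d(d-j)/(j-1)$. By interlacing, the sum over $i$ has expectation at most $j+t^2d^2/(j-1)\le Ctd$. The second part holds in expectation by Assumption 1. In both parts, apply Markov's inequality with a factor $\log^3d$, and take a union bound over layers and dyadic $t$.

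We fix weights satisfying (G1)–(G3). The Lipschitz constants of $h_l$ and $\Gamma_l$, and the norms $\|\Gamma_l\|$, are now $\lesssim1$. So are the Lipschitz constants of the $\hat h_l$, because $\|\hat W_l\|\le3$ by construction.

Replacing $(W_l,W_{l+1})$ by $(QW_l,W_{l+1}|Q|^\top)$ only relabels the neurons of layer $l$, and preserves (G1)–(G3). After each rounding step we relabel the teacher in this way, so that the signed permutation in Lemma D.1 becomes the identity.

### D.3 Sampling error and cost

Since $\|\hat J^+\|\le1/\lambda_2$, we always have
$$\|\Lambda_l\|\le\prod_{j<l}\varepsilon_j^{-1/126}\le d^{0.001}.$$
Condition on the earlier batches. By (1), $X=\frac d2y'^2\Lambda_{l-1}^\top(v_xv_x^\top-I)\Lambda_{l-1}$ has conditional mean $\hat\Gamma_{l-1}(x)$ given $x$. Its root mean square Frobenius norm is $\lesssim d^{2.002}$, and $|\hat h_{l-1}|\le\sqrt d$.

The cumulant is a fixed polynomial in the moments $\mathbb E\hat h_{l-1}^{\otimes j}$ and $\mathbb E[\hat h_{l-1}^{\otimes j}\otimes X]$, with $j\le2$. We replace these by averages over $d^6/(L+1)$ samples. By Chebyshev's inequality, the resulting Frobenius error is $\lesssim d^{0.11}$, except with probability $O(d^{-0.2})$. The same holds for the estimate of $\mathbb E_x\hat\Gamma_{l-1}$ and for the final step. These errors are smaller than $\varepsilon_0\sqrt d$.

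Each sample costs $O(d^4)$ operations. All other steps cost $O(Ld^6)$ in total.

For the statistical query version, note that $O(Ld^4)$ scalar means are needed. Each statistic has second moment at most $d^{10}$. Truncating it at $d^{30}$, rescaling, and querying with tolerance $d^{-50}$ gives its mean to within $2d^{-20}$, which suffices.

### D.4 Induction over the layers

We show that
$$\|\hat h_l-h_l\|_{\rm av}+\|\hat\Gamma_l-\Gamma_l\|_{\rm av}\le\varepsilon_l .\tag{8}$$
For $l=0$ this follows from (G2). Assume it for $l-1$. Write $\epsilon=\varepsilon_{l-1}$, and drop layer indices where they are clear. By the choice of $c$, we have $d^{-1/8}\le\epsilon\le e^{-\sqrt{\log d}}$. So any fixed positive power of $\epsilon$ absorbs logarithmic factors.

*Step 1.* By multilinearity,
$$\kappa(\hat h,\hat h,\hat\Gamma)-\kappa(h,h,\Gamma)=\kappa(\hat h,\hat h,\hat\Gamma-\Gamma)+\kappa(\hat h-h,\hat h,\Gamma)+\kappa(h,\hat h-h,\Gamma).$$
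In each term, one argument is a difference and the other two are Lipschitz. Lemma A.1 bounds each Frobenius norm by $\lesssim\epsilon\sqrt d$. Together with (G2) and Section D.3, this gives
$$\|\hat S-S\|_{\rm av}+\|\hat T-T\|_{(d)}\lesssim\epsilon .$$

*Step 2.* For square matrices $X,Y$ with rows $x_i,y_i$, telescoping gives
$$\Big\|\sum_ix_i^{\otimes4}-\sum_iy_i^{\otimes4}\Big\|_F\le4\max(\|X\|,\|Y\|)^3\|X-Y\|_F .\tag{9}$$
Let $W=OS^{1/2}$ be the polar decomposition, $\Pi=\sum_io_i^{\otimes4}$, and $A_*=(S+\lambda_1^2I)^{-1/2}$. Then $\|A-A_*\|_{\rm av}\lesssim\epsilon\lambda_1^{-3}$ and $\|WA_*\|\le1$. By (G3), $\|WA_*-O\|_{\rm av}^2\lesssim\lambda_1$.

Apply (9) to the pairs $(WA,WA_*)$ and $(WA_*,O)$. For $E=A^{\otimes4}\hat T-\Pi$, this gives
$$\|E\|_{(d)}\lesssim\epsilon\lambda_1^{-4}+\epsilon\lambda_1^{-6}+\lambda_1^{1/2}\lesssim\epsilon^{1/14}.$$
Since $\Pi$ has rank $d$, optimality of $\hat\Pi$ implies $\|\hat\Pi-\Pi\|_F^2\le2\langle E,\hat\Pi-\Pi\rangle$. The difference $\hat\Pi-\Pi$ has rank at most $2d$, so $\|\hat\Pi-\Pi\|_F\le2\sqrt{2d}\,\|E\|_{(d)}$.

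*Step 3.* Put $\delta=\epsilon^{1/42}$. After relabeling, Lemma D.1 gives $\|\hat O-O\|_{\rm av}\lesssim\delta$. The Powers–Størmer inequality gives $\|\hat S^{1/2}-S^{1/2}\|_{\rm av}\lesssim\epsilon^{1/2}$. Hence
$$\|\hat W_l-W_l\|_{\rm av}\lesssim\delta .\tag{10}$$

*Step 4.* We have $\|\Sigma_{l-1}\|\lesssim1$. With (G1) and (10), this gives
$$\|\hat u_l-u_l\|_{\rm av}\le3\epsilon+\|(\hat W_l-W_l)\bar h_{l-1}\|_{\rm av}+6|\mu_{l-1}|/\sqrt d\lesssim\delta .$$
Therefore $\|\hat h_l-h_l\|_{\rm av}\lesssim\delta$. With $J=D_lW_l$, we also get $\|\hat J-J\|_{\rm av}\lesssim\delta$.

Since $\Gamma_{l-1}=J^\top\Gamma_lJ$, it follows that $\|\hat\Gamma_{l-1}-\hat J^\top\Gamma_l\hat J\|_{\rm av}\lesssim\delta$. Let $H=\hat J\hat J^+$, so that $0\preceq H\preceq I$, and recall that $\lambda_2=\delta^{1/3}$. Multiplying by $\hat J^+$ on the right and by its transpose on the left gives
$$\|\hat\Gamma_l-H\Gamma_lH\|_{\rm av}\lesssim\delta\lambda_2^{-2}=\lambda_2,\qquad\|H\Gamma_lH-\Gamma_l\|_{\rm av}\lesssim\|I-H\|_{\rm av}.$$

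The eigenvalues of $I-H$ are $\lambda_2^2/(s_i(\hat J)^2+\lambda_2^2)$. This function of $s_i$ is $(1/\lambda_2)$-Lipschitz. By Mirsky's inequality, replacing $\hat J$ by $J$ therefore costs $\lesssim\delta/\lambda_2$.

By the min–max principle, the number of singular values of $D_lW_l$ that are at most $t^2$ is bounded by the total number of singular values of $D_l$ and $W_l$ that are at most $t$. Take $t=\lambda_2^{1/4}$. By (G3), this count is on average a fraction $\lesssim\lambda_2^{b/4}$ of all singular values. The remaining ones give eigenvalues at most $\lambda_2$. Thus
$$\|I-H\|_{\rm av}\lesssim\lambda_2^{b/8}=\epsilon^{b/1008}.$$
Since $\theta=b/2000$, this proves (8) with $\varepsilon_l=\epsilon^\theta$. The failure probabilities over all layers sum to $O(L/\log d)=o(1)$.

### D.5 The output

After relabeling, $f=\langle a,P_*h_L\rangle/\sqrt d$ for a permutation matrix $P_*$. The matrix estimated in the final step is $P_*\operatorname{Cov}(h_L,\hat h_L)$. By Lemma A.1, (8) and (G2), it is within $\lesssim\varepsilon_L$ of $P_*$ in $\|\cdot\|_{\rm av}$. Hence $\|\hat P-P_*\|_{\rm av}\lesssim\varepsilon_L$. Arguing as in Step 4,
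$$\big(\mathbb E_z(\hat f-f)^2\big)^{1/2}=\|\hat P\hat h_L-P_*h_L\|_{\rm av}\lesssim\varepsilon_L .$$
This bound and (10) are both at most $\varepsilon_{L+1}=\varepsilon$ for large $d$. Multiplying $\hat W_L$ by $\hat P$ changes only $Q_L$ in the statement. Theorem 1 follows. ∎

## Appendix E. Proof of Theorem 2

We may work with exact normalization, $R(t)=\sqrt d\,t/|t|$. By Appendix B and Markov's inequality, with probability $1-o(1)$ this changes the data law in total variation, and the target in $L^2$, by exponentially small amounts. These are negligible compared with $\tau\ge d^{-L/4}$. Now $h_L$ depends only on the direction of $x$, and $(q_l)$ is a Markov chain.

### E.1 The overlap forgets its initial value

Let $\rho^2=1/(1+\Delta^2)$ and $\Theta(q)=\mathbb E[(1-\rho^2q_L)^{-1}\mid q_0=q]$.

**Lemma E.1.** $\mathbb E|\Theta(q_0)-\Theta(0)|\le d^{-(L+1)/2+o(1)}$.

*Proof.* Let $\xi_1,\xi_2$ be independent standard Gaussian vectors, and put $\xi_q=q\xi_1+\sqrt{1-q^2}\,\xi_2$. Define
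$$m(q)=\frac{\langle\sigma(\xi_1),\sigma(\xi_q)\rangle}d,\qquad s(q)=\frac{|\sigma(\xi_q)|^2}d,\qquad\Phi(q)=\chi(s(1))\,\chi(s(q))\,m(q).$$
Outside an event of exponentially small probability, one step of the chain is $q\mapsto\Phi(q)$.

Let $r=d^{-1/2}\log^2d$ and $|q|\le r$. The mean of $m(q)$ is $\sum_{j\ge2}\sigma_j^2q^j$, where the $\sigma_j$ are the normalized Hermite coefficients of $\sigma$. This mean is at most $r^2$, and its derivative is at most $2r$ in absolute value.

Both $m(q)$ and $m'(q)$ are averages of $d$ i.i.d. terms with bounded variance. So their $L^2$ norms are $O(r)$, while $\|s'(q)\|_{L^2}=O(1)$. Hence $\mathbb E|\Phi'(q)|\le Cr$. By Bernstein's inequality, $|\Phi(q)|\le r$ except with probability $2e^{-c'\log^4d}$. The same tail bound holds for $q_0$.

Run two chains, from $q_0$ and from $0$, with the same randomness. While both stay in $[-r,r]$, their expected distance contracts by a factor $Cr$ at each step. On this interval, the function $(1-\rho^2q)^{-1}$ is $4$-Lipschitz. Everywhere, it is at most $1+\Delta^{-2}\le2d^2$. Therefore
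$$\mathbb E|\Theta(q_0)-\Theta(0)|\le4r(Cr)^L+CLd^2e^{-c'\log^4d}.$$
Finally, $(C\log^2d)^{L+1}=d^{o(1)}$. ∎

### E.2 Averaging over rotations

Let $\pi=\mathcal N(0,I_d)\otimes\mathcal N(0,1+\Delta^2)$. Let $\ell_x$ be the density of $(a,y)$ given $x$, relative to $\pi$. With $\mathrm{he}_j$ the orthonormal Hermite polynomials, Mehler's formula gives
$$\ell_x=\sum_{j\ge0}\rho^j\,\mathrm{he}_j(f(z))\,\mathrm{he}_j(\rho y),\qquad\langle\ell_x,\ell_{\tilde x}\rangle_{L^2(\pi)}=\frac1{1-\rho^2q_L}.$$
Decompose $x\mapsto\ell_x$ into spherical harmonic components $\ell^{(m)}$. Let $d_m\ge(d-1)^m/m!$ be the dimension of the harmonics of degree $m$, which increases with $m$. Set
$$\Omega=\sup_{m\ge1}\frac{\|\ell^{(m)}\|^2}{d_m}.$$
Let $p_m$ be the Gegenbauer polynomial with $p_m(1)=1$. By the addition formula, $\mathbb E\|\ell^{(m)}\|^2/d_m=\mathbb E[\Theta(q_0)p_m(q_0)]$. For $m\ge1$ we have $\mathbb Ep_m(q_0)=0$ and $|p_m|\le1$, so Lemma E.1 bounds this expectation.

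Use that bound for $m\le L+2$, and use $\|\ell^{(m)}\|^2\le2d^2$ for larger $m$. This gives
$$\mathbb E\,\Omega\le d^{-(L+1)/2+o(1)}.\tag{11}$$

Now replace $W_1$ by $W_1O$, where $O$ is an independent Haar orthogonal matrix. This preserves the law of the teacher and turns $\ell_x$ into $\ell_{Ox}$. Let $f_O$ be the resulting target and $\mathbb P_O$ the law of its value samples. Let $\mathbb P_\varnothing$ be the law obtained from $\mathbb P_O$ by resampling $x$ independently of $(a,y)$. It does not depend on $O$.

Take any $\varphi\in L^2(\mathcal N(0,I_d)\otimes\pi)$. Averaging it over $|x|$ changes neither of its expectations under these laws and does not increase its norm. Schur orthogonality for the harmonics, followed by Cauchy–Schwarz, then gives
$$\mathbb E_O\big(\mathbb P_O\varphi-\mathbb P_\varnothing\varphi\big)^2\le\sum_{m\ge1}\frac{\|\varphi^{(m)}\|^2\|\ell^{(m)}\|^2}{d_m}\le\Omega\|\varphi\|^2 .\tag{12}$$

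### E.3 Conclusion

*Part (b).* Let $f_\varnothing(z)=\langle a,\mu_L\rangle/\sqrt d$. Its norm is $o(1)$ in probability, by Lemma B.1. For a unit vector $\psi\in L^2(z)$, apply (12) to $\varphi=\psi(z)y$. This gives
$$\mathbb E_O\langle\psi,f_O-f_\varnothing\rangle^2\le2\Omega .$$
Sum over an orthonormal basis of $\mathcal V$ and use (11). The projection of $f_O-f_\varnothing$ onto $\mathcal V$ has mean squared norm at most $d^{-1/2+o(1)}$. Since $\|f_O\|=1$, part (b) follows.

*Part (a).* Let the oracle answer $\mathbb P_\varnothing\varphi$ whenever that answer is valid, and answer truthfully otherwise. Condition on the unrotated weights and on the algorithm's randomness. The run in which every answer is $\mathbb P_\varnothing\varphi$ then determines $N$ queries and an output $\hat f$, none of which depends on $O$.

By (12), (11) and Chebyshev's inequality, the probability that one of these answers is off by more than $\tau/2$ is at most
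$$4N\tau^{-2}\,\mathbb E\Omega\le d^{-1/2+o(1)}.$$
So with probability $1-o(1)$ the algorithm outputs this $\hat f$. If $\hat f$ is not square integrable, its error is infinite. Otherwise, the argument of part (b) applies to the line spanned by $\hat f$, since it used only independence from $O$. Hence $\mathbb E_z(\hat f-f_O)^2\ge1-o(1)$. ∎
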